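\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sconv}{sconv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ls}{\lambda_*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{The Optimal Lasso Tuning Parameter\\ and How Correlations Lower It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tuning of the Lasso for prediction over an $\ell_1$ ball of radius $M$, for arbitrary fixed designs. Let $V(\lambda)$ be the risk of the Lasso on pure noise, and let $\ls$ solve $V(\lambda)=\lambda M$. First, we prove that $2\ls$ minimizes the worst-case risk up to a factor that depends neither on the design nor on the dimensions. If the noise level is known through an upper bound, this holds among all fixed tuning parameters. If it is known exactly, this holds among all tuning parameters, even oracle ones, outside a short interval next to $\ls$, and this exception is necessary. Second, we prove that $\ls$ can only decrease when the correlations are scaled up, whatever their pattern.
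\end{abstract}

\section{Introduction}

Correlated designs allow the Lasso to be run with small tuning parameters. Hebiri and Lederer \cite{HL13} proved this by exhibiting a sufficient value that shrinks when the columns of the design cluster. They also argued, with the help of simulations, that the \emph{optimal} value decreases as the correlations grow, and they left its dependence on the design open. We address both points.

We begin with the setting, which is that of \cite{HL13}. The observations are
\[
Y=X\beta_0+\sigma\epsilon ,
\]
where $\epsilon$ is standard normal in $\mr^n$, the noise level $\sigma>0$ is known, and the columns $X^{(1)},\dots,X^{(p)}$ of the fixed design $X\in\mr^{n\times p}$ have Euclidean norm $\sqrt n$. The Lasso \cite{Tib96} and its prediction error are
\[
\hat\beta_\lambda\in\argmin_{\beta\in\mr^p}\big\{\|Y-X\beta\|_2^2+\lambda\|\beta\|_1\big\},
\qquad L_\lambda:=\|X(\hat\beta_\lambda-\beta_0)\|_2^2 .
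\]
The bound of \cite{HL13} depends on $\beta_0$ only through $\|\beta_0\|_1$. Accordingly, we judge a tuning parameter by its \emph{worst-case risk}
\[
R(\lambda):=\sup_{\|\beta_0\|_1\le M}\me L_\lambda
\]
on the given design.

The known tuning parameters for correlated designs come from upper bounds. Here we prove upper and lower bounds on $R$ that match on every design, without logarithmic factors and without eigenvalue conditions (Theorem~\ref{thm:main}). They single out the solution $\ls$ of one scalar equation, which can be found by running the Lasso on simulated noise. We then prove a Gaussian comparison inequality showing that $\ls$ is monotone in the strength of the correlations (Theorem~\ref{thm:mono}). The value $\ls$ never exceeds the tuning parameter of \cite{HL13}, and it can be smaller by an arbitrarily large factor.

The paper is organized as follows. Section~\ref{sec:known} reviews earlier work. Section~\ref{sec:results} contains the results and some examples, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix. The letters $c$ and $C$ stand for positive absolute constants that may change between occurrences.

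\section{Known Tuning Parameters and Bounds}
\label{sec:known}

\emph{Upper bounds} for arbitrary designs start from the slow rate bound $L_\lambda\le2\lambda\|\beta_0\|_1$, which holds on the event $\mathcal T:=\{2\sigma\|X^T\epsilon\|_\infty\le\lambda\}$. For $x\ge0$, let $K(x)$ be the least number of vectors of norm $(1+x)\sqrt n$ whose symmetric convex hull contains all columns of $X$. The main result of \cite[Theorem 3.2 and Corollary 3.1]{HL13} is that, for $\kappa\in(0,1]$, the event $\mathcal T$ has probability at least $1-\kappa$ as soon as
\begin{equation}\label{eq:HL}
\lambda\ \ge\ \lambda_\kappa:=\inf_{x\ge0}\,2\sigma(1+x)\sqrt{2n\log(2K(x)/\kappa)} .
\end{equation}
The smallest value with this property is a quantile of $2\sigma\|X^T\epsilon\|_\infty$, which Lederer and Vogt \cite{LV21} estimate from the data.

One can go below this quantile by giving up $\mathcal T$. Van de Geer and Lederer \cite{vdGL13} do so under an entropy condition. Dalalyan, Hebiri and Lederer \cite[Theorem 4]{DHL17} do so for every design. If all columns are within distance $\rho_T\sqrt n$ of the span of a set $T$ of columns, they take $\lambda$ of order $\sigma\rho_T\sqrt{n\log p}$ and bound $L_\lambda$ by a multiple of $\lambda\|\beta_0\|_1+\sigma^2(|T|+1)$, at any fixed confidence level. For the constrained Lasso, Bellec \cite{Bel19} replaces $\log p$ by $\log(2ep\sigma/(M\sqrt n))$, which is optimal for the worst design. For random designs, regularization levels defined by fixed point equations appear in \cite{DL18,LM17}.

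\emph{Lower bounds} are scarcer. The prediction error has variational descriptions \cite{Bel17,Cha14}, but these must still be evaluated for each $\beta_0$ and $\lambda$. Bellec \cite{Bel18} gives two explicit lower bounds for every design: the noise barrier, which we use below, and the large signal bias, which requires strong signals. Van de Geer \cite{vdG18} obtains tight bounds under beta-min conditions. Lecu\'e and Shang \cite{LS26} obtain matching bounds for a wide range of tuning parameters when the design is Gaussian with diagonal covariance. None of these works identifies, for a general correlated design, a tuning parameter that is optimal up to constants.

\section{Optimal Tuning and Correlations}
\label{sec:results}

We first find the optimal tuning parameter. We then study how it depends on the correlations and close with examples.

\subsection{The Optimal Tuning Parameter}

\paragraph{Two Functions of the Design}
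For $\lambda\ge0$, let
\[
\cC_\lambda:=\{z\in\mr^n:2\|X^Tz\|_\infty\le\lambda\},\qquad D_\lambda:=\dist(\sigma\epsilon,\cC_\lambda).
\]
The set $\cC_\lambda$ consists of the responses for which the Lasso fit is zero, and $\mathcal T=\{D_\lambda=0\}$. We define
\[
V(\lambda):=\me D_\lambda^2,\qquad
B(\lambda):=\max\big\{\|X\beta\|_2^2:\ \|\beta\|_1\le M,\ X\beta\in\cC_\lambda\big\}.
\]
The variable $D_\lambda$ is the noise barrier of \cite{Bel18}, and $V(\lambda)$ is the risk at $\beta_0=0$. The number $B(\lambda)$ measures the largest signal in the ball that the Lasso erases in the absence of noise. It is a modulus of continuity of the kind used in optimal recovery \cite{Don94,JN20}. H\"older's inequality gives $B(\lambda)\le\lambda M/2$.

The function $V$ is positive and continuous, and it decreases from $V(0)=\sigma^2\rank X$ to $0$. Hence there is a unique $\ls=\ls(M)>0$ with
\begin{equation}\label{eq:star}
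V(\ls)=\ls M .
\end{equation}

We first record a slow rate bound that holds for every tuning parameter, together with a converse.

\begin{proposition}\label{prop:slow}
For every $\lambda>0$ and every $\beta_0$,
\begin{equation}\label{eq:slow}
D_\lambda^2\le L_\lambda\le D_\lambda^2+2\lambda\|\beta_0\|_1,
\qquad
V(\lambda)\le\me L_\lambda\le V(\lambda)+\lambda\|\beta_0\|_1 .
\end{equation}
In particular, $R(\ls)\le2\ls M$. Conversely, suppose that $\lambda>0$ and $a,a_0\ge0$ satisfy $\me L_\lambda\le a\|\beta_0\|_1+a_0$ for all $\beta_0\in\mr^p$. Then $aM+a_0\ge\ls(M)M/128$ for all $M>0$.
\end{proposition}

The lower bounds in \eqref{eq:slow} are due to \cite{Bel17,Bel18}. On $\mathcal T$, the first upper bound is the classical one. The converse says that no risk bound of the slow rate form can improve on $2\ls M$ by more than an absolute factor, on any design. The true risk can nevertheless be much smaller (Example~\ref{ex:cyl}), and it is the true risk that we study next.

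\paragraph{Matching Bounds}
Set
\[
R_*:=\inf_{\lambda>0}\{V(\lambda)+B(\lambda)\},\qquad
\Lambda_\delta:=(0,\ls]\cup[(1+\delta)\ls,\infty).
\]
We assume that $M\ge\sigma/\sqrt n$. For smaller radii, the zero predictor already has error below $\sigma^2$.

\begin{theorem}\label{thm:main}
For every design, every $M\ge\sigma/\sqrt n$ and every $\delta\in(0,1]$, the following hold.
\begin{enumerate}[(i)]
\item For all $\lambda\in\Lambda_\delta$,
\[
c\,\delta^4\,\{V(\lambda)+B(\lambda)\}\ \le\ R(\lambda)\ \le\ 101\,\delta^{-2}\,\{V(\lambda)+B(\lambda)\}.
\]
\item $R\big((1+\delta)\ls\big)\le484\,\delta^{-2}R_*$. In particular, $R(2\ls)\le484\,R_*$.
\item $\displaystyle\sup_{\|\beta_0\|_1\le M}\me\inf_{\lambda\in\Lambda_\delta}L_\lambda\ \ge\ c\,\delta^4R_*$.
\end{enumerate}
\end{theorem}

Part (i) gives the risk as a function of $\lambda$. It involves $B$, which is defined by a nonconvex maximization. Part (ii) shows that $B$ need not be computed: equation \eqref{eq:star} alone locates the bottom of the curve. By part (iii), no rule with values in $\Lambda_\delta$ gains more than a factor $C\delta^{-4}$ over $2\ls$, even if it knows $\beta_0$ and $\epsilon$. Bounds in probability follow from Gaussian concentration. Indeed, $\sqrt{L_\lambda}$ is a $\sigma$-Lipschitz function of $\epsilon$, so for $\|\beta_0\|_1\le M$ it is at most $\sqrt{R(\lambda)}+\sigma\sqrt{2\log(1/\kappa)}$ with probability at least $1-\kappa$.

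The interval between $\ls$ and $(1+\delta)\ls$ has to be excluded, as Example~\ref{ex:cyl} shows. However, any gain inside it is lost under a small change of the noise level. To state this, write $R_\tau(\lambda)$ for the worst-case risk when the true noise level is $\tau$. The quantities $\ls$ and $R_*$ are still computed from $\sigma$.

\begin{corollary}\label{cor:noise}
For every design and every $M\ge\sigma/\sqrt n$,
\[
\sup_{0\le\tau\le\sigma}R_\tau(2\ls)\ \le\ 484\,R_*\ \le\ 968\,\inf_{\lambda>0}\ \sup_{0\le\tau\le\sigma}R_\tau(\lambda).
\]
Moreover, $\max\{R_\sigma(\lambda),R_{\sigma/(1+\delta)}(\lambda)\}\ge c\,\delta^4R_*$ for all $\lambda>0$ and $\delta\in(0,1]$.
\end{corollary}

Unlike $\lambda_\kappa$, the value $\ls$ depends on the radius. Lepski's method \cite{Lep90}, which was applied to the Lasso in sup-norm in \cite{CLW16}, removes this dependence at the cost of a constant factor. Let $\hat\beta_\infty:=0$ and
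\[
\hat\lambda:=\sup\Big\{\lambda>0:\ \|X(\hat\beta_\lambda-\hat\beta_{\lambda'})\|_2^2\le100\,V(\lambda'/2)\ \text{ for all }0<\lambda'\le\lambda\Big\}.
\]

\begin{corollary}\label{cor:adapt}
For every design and simultaneously for all $M\ge\sigma/\sqrt n$,
\[
\sup_{\|\beta_0\|_1\le M}\me L_{\hat\lambda}\le C\,R_* .
\]
\end{corollary}

\subsection{Dependence on the Correlations}

\paragraph{A Comparison Inequality}
The function $V$ depends on the design only through the Gram matrix $G=X^TX$; see \eqref{eq:dual} below. We write it as $V_G$, and we allow any positive semidefinite $G$, normalized or not.

Call $Q\in\mr^{p\times p}$ a \emph{damping matrix} if it is a limit of matrices with entries $\exp(-\|a_i-a_j\|_2^2)$, where $a_1,\dots,a_p$ are points in some Euclidean space. The entrywise product $Q\circ G$ has the same diagonal as $G$ and weaker correlations. For $t\in[0,1]$, the following are damping matrices, with $f_1,f_2,\dots$ orthonormal:
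\begin{itemize}
\item $Q_{ij}=t$ for all $i\ne j$ (take $a_i$ proportional to $f_i$);
\item $Q_{ij}=1$ within groups of variables and $Q_{ij}=t$ between groups (take $a_i$ proportional to $f_k$ for $i$ in group $k$);
\item $Q_{ij}=t^{|i-j|}$ (take $a_i$ proportional to $f_1+\dots+f_i$).
\end{itemize}

\begin{theorem}\label{thm:mono}
Let $G$ and $H$ be positive semidefinite, and let $Q$ be a damping matrix. For every $\lambda>0$,
\begin{enumerate}[(i)]
\item $V_G(\lambda)\le V_{Q\circ G}(\lambda)$;
\item $V_G(\lambda)\le V_{G+H}(\lambda)\le V_G(\lambda)+\sigma^2\rank H$.
\end{enumerate}
In particular, for every design and every $M>0$, the value $\ls$ belonging to the Gram matrix $(1-t)nI+tX^TX$ is a nonincreasing function of $t\in[0,1]$.
\end{theorem}

Scaling up the correlations can therefore only lower the tuning parameter $2\ls$ and the bound $2\ls M$. This is a precise form of the thesis of \cite{HL13}.

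Part (i) is an analogue, for squared distances, of the monotonicity behind the inequalities of \v Sid\'ak and Royen \cite{Roy14,Sid67}. Its endpoint, where the correlations between groups are removed entirely, is not new. It follows from the subadditivity of the expected squared Gaussian distance under intersections, which was proved through convex order in \cite[Corollary 4]{COM26}. What we add is the monotonicity at all intermediate strengths. Our proof is independent of \cite{COM26} and rests on a commutator identity for the Jacobian of the Lasso.

\paragraph{Explicit Bounds}
For a standard normal $Z$, let $r(t):=\me(|Z|-t)_+^2$, with $r(\infty):=0$. We have $r(t)\le e^{-t^2/2}$ for $t\ge0$, and $\log r(t)\sim-t^2/2$ as $t\to\infty$.

\begin{corollary}\label{cor:hull}
If all columns of $X$ lie in $W+\sconv\{x_1,\dots,x_K\}$, where $W$ is a linear subspace and $\sconv$ is the symmetric convex hull, then
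\begin{equation}\label{eq:hull}
V(\lambda)\le\sigma^2\dim W+\sigma^2\sum_{i=1}^Kr\Big(\frac{\lambda}{2\sigma\|x_i\|_2}\Big).
\end{equation}
Consequently, for $M\ge\sigma/\sqrt n$ and every $\kappa\in(0,1]$,
\[
\ls\ \le\ \inf_{x\ge0}\,2\sigma(1+x)\sqrt{2n\log\Big(1+\frac{\sigma K(x)}{M\sqrt n}\Big)}\ \le\ \lambda_\kappa .
\]
\end{corollary}

Taking for $W$ the span of a set $T$ of columns gives $V(\lambda)\le\sigma^2|T|+\sigma^2p\,r(\lambda/(2\sigma\rho_T\sqrt n))$. Together with \eqref{eq:slow}, this also recovers the bound of \cite{DHL17} quoted in Section~\ref{sec:known}.

\subsection{Examples}

\begin{example}[Equicorrelated and Toeplitz Designs]
Let $p\le n$, and let all off-diagonal entries of $X^TX/n$ equal $\rho\in[0,1)$. Theorem~\ref{thm:mono}(ii) determines $V$ up to $\sigma^2$:
\[
p\,r(t)\le V(\lambda)/\sigma^2\le p\,r(t)+1,\qquad t:=\frac{\lambda}{2\sigma\sqrt{n(1-\rho)}} .
\]
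With $m:=M\sqrt{n(1-\rho)}/\sigma$, equation \eqref{eq:star} reads $V(\lambda)/\sigma^2=2mt$. If $m\ge1$ and $p/m\to\infty$, it follows that
\[
\ls\sim2\sigma\sqrt{2n(1-\rho)\log(p/m)} .
\]
In contrast, $K(x)=p$ for all $x$ because $X$ has rank $p$. So \eqref{eq:HL} gives the standard value $2\sigma\sqrt{2n\log(2p/\kappa)}$, however close $\rho$ is to one.

For the Toeplitz design $(X^TX)_{ij}=n\rho^{|i-j|}$, Theorem~\ref{thm:mono}(i) shows that $\ls$ is nonincreasing in $\rho\in[0,1]$.
\end{example}

\begin{example}[Entrywise Larger Correlations]
Damping cannot be replaced by an entrywise comparison. Let $p=3$, and let all correlations be $-1/2$ in one design and $9/10$ in another. The ranks are $2$ and $3$. Since $\ls M=V(\ls)\to\sigma^2\rank X$ as $M\to\infty$, the second design has the larger $\ls$ for large $M$.
\end{example}

\begin{example}[One Cluster of Columns]\label{ex:cyl}
Let $f_0,\dots,f_m$ be orthonormal in $\mr^n$, where $m$ is large, and put $\ell:=\sqrt{2\log m}$. Consider the $p=2m$ columns $\sqrt n\,(\sqrt{1-a^2}\,f_0\pm af_j)$, $1\le j\le m$, and the radius $M=\sigma/(a\sqrt n)$.
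\begin{enumerate}[(a)]
\item If $a=1/\ell$, then $R_*\le5\sigma^2$ while $\ls M\ge\ell\sigma^2$. By Proposition~\ref{prop:slow}, Theorem~\ref{thm:main} improves on every risk bound of the slow rate form by a factor of order at least $\sqrt{\log p}$.
\item If $a=1/\sqrt\ell$, then $R_*\ge\ell\sigma^2/4$ while $\inf_{\lambda>0}R(\lambda)\le C\sigma^2$. Hence $\Lambda_\delta$ cannot be replaced by $(0,\infty)$ in Theorem~\ref{thm:main}.
\end{enumerate}
\end{example}

\section{Discussion}
\label{sec:disc}

For prediction over an $\ell_1$ ball, the correlations enter the choice of the tuning parameter through a single function, the risk on pure noise. This function is easy to simulate. By \eqref{eq:moments} below, the variance of $D_{\ls}^2$ is at most eight times its squared mean, whatever $n$ and $p$ are.

The results have three limits. First, optimality refers to the worst case over the ball; an individual $\beta_0$ may favor a different value. Second, the monotonicity concerns $\ls$, which is optimal up to constants, and not the exact minimizer of $R$. Third, when $\sigma$ is known exactly, we do not determine the order of $R$ on the interval $(\ls,(1+\delta)\ls)$. We only show that any tuning parameter that does substantially better than $2\ls$ must lie there, and that such parameters can exist. The constants have not been optimized.

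\section*{Appendix}

We write $\xi:=\sigma\epsilon$, $\|\cdot\|:=\|\cdot\|_2$, $v:=\sqrt V$ and $b:=\sqrt B$, and we denote the projection onto $\cC_\lambda$ by $\Pi_\lambda$. We use the Gaussian Poincar\'e and concentration inequalities as stated in \cite{BLM13}.

We first recall the dual form of the Lasso (see, for example, \cite{TT12}). Let $\beta$ be a Lasso solution for a response $y$, and let $z:=y-X\beta$. The optimality conditions say that $z\in\cC_\lambda$ and $2z^TX\beta=\lambda\|\beta\|_1$. Hence
\begin{equation}\label{eq:kkt}
(z-w)^TX\beta\ge0\qquad\text{for all }w\in\cC_\lambda ,
\end{equation}
that is, $z=\Pi_\lambda y$. The fit $y-\Pi_\lambda y$ is therefore unique, odd and $1$-Lipschitz in $y$, and continuous in $\lambda$. Evaluating the objective at the solution gives
\begin{equation}\label{eq:dual}
\dist^2(y,\cC_\lambda)=\max_{\beta}\big\{2y^TX\beta-\|X\beta\|^2-\lambda\|\beta\|_1\big\}.
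\end{equation}
We set
\[
e_\lambda:=X(\hat\beta_\lambda-\beta_0)=\xi-\Pi_\lambda Y,\qquad
h_\lambda:=\xi-\Pi_\lambda\xi,\qquad
U:=\frac{D_{\ls}^2}{\ls M} .
\]
Then $\|e_\lambda\|^2=L_\lambda$ and $\|h_\lambda\|=D_\lambda$. By symmetry, $\me h_\lambda=\me\,\Pi_\lambda\xi=0$.

The definition of $B$ gives, for $s>0$,
\begin{equation}\label{eq:scale}
\|\gamma\|_1\le sM\ \text{ and }\ X\gamma\in s\,\cC_\lambda\quad\Longrightarrow\quad\|X\gamma\|\le s\,b(\lambda).
\end{equation}
In particular, $b(\lambda)\le b(s\lambda)\le s\,b(\lambda)$ for $s\ge1$, so $b$ is continuous on $(0,\infty)$.

The next two lemmas are deterministic: they hold for every vector $\xi\in\mr^n$.

\begin{lemma}\label{lem:up}
Let $\|\beta_0\|_1\le M$, $\eta\in(0,1]$ and $(1+\eta)\ls\le\lambda\le\mu$. Then
\[
\|e_\lambda\|\le D_\mu+b(\mu)\,(2U+4)/\eta .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\hat\beta_\lambda-\beta_0$. Comparing the Lasso objective at $\hat\beta_\lambda$ and at $\beta_0$, and then using \eqref{eq:dual} at $\ls$, we get
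\[
\lambda\|\hat\beta_\lambda\|_1-\lambda\|\beta_0\|_1\le2\xi^TX\Delta-\|X\Delta\|^2\le D_{\ls}^2+\ls\|\Delta\|_1 .
\]
Since $\|\hat\beta_\lambda\|_1\ge\|\Delta\|_1-\|\beta_0\|_1$, this yields
\[
\|\Delta\|_1\le\frac{U\ls M+2\lambda\|\beta_0\|_1}{\lambda-\ls}\le\frac{UM+4\|\beta_0\|_1}{\eta}.
\]
The same inequality for the signal $0$ and the tuning parameter $\mu$ shows that $h_\mu=X\gamma$ with $\|\gamma\|_1\le UM/\eta$. Therefore $\|\Delta-\gamma\|_1\le M(2U+4)/\eta$. Moreover,
\[
X(\Delta-\gamma)=e_\lambda-h_\mu=\Pi_\mu\xi-\Pi_\lambda Y\in2\,\cC_\mu .
\]
The claim follows from \eqref{eq:scale} with $s=(2U+4)/\eta\ge2$.
\end{proof}

\begin{lemma}\label{lem:low}
Suppose that $u:=X\beta_0\in\cC_\mu$ for some $\mu>0$. Let $\theta\in(0,1]$ and $\nu:=(1-\theta)\mu$. Then, for all $\lambda\ge\mu$,
\[
\|e_\lambda\|\,(D_\nu+2\|u\|)\ \ge\ \theta\|u\|^2-h_\nu^Tu .
\]
\end{lemma}

\begin{proof}
The point $w:=\Pi_\nu\xi+\theta u$ belongs to $\cC_\mu\subset\cC_\lambda$. Thus \eqref{eq:kkt} gives $(h_\nu-e_\lambda-\theta u)^T(u+e_\lambda)\ge0$, that is,
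\[
\theta\|u\|^2-h_\nu^Tu\le h_\nu^Te_\lambda-(1+\theta)u^Te_\lambda-\|e_\lambda\|^2 .
\]
Drop the last term and apply the Cauchy--Schwarz inequality.
\end{proof}

For Gaussian noise, taking expectations in Lemma~\ref{lem:low} gives
\begin{equation}\label{eq:lowE}
\sqrt{\me L_\lambda}\ \ge\ \frac{\theta\|u\|^2}{v(\nu)+2\|u\|}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Since $\xi-e_\lambda\in\cC_\lambda$, we have $L_\lambda\ge D_\lambda^2$. Next, apply \eqref{eq:kkt} with $w=\Pi_\lambda\xi$. As $\Pi_\lambda Y-\Pi_\lambda\xi=h_\lambda-e_\lambda$, we obtain
\[
\|e_\lambda\|^2\le h_\lambda^Te_\lambda+(\Pi_\lambda Y-\Pi_\lambda\xi)^TX\beta_0 .
\]
With $2h_\lambda^Te_\lambda\le D_\lambda^2+\|e_\lambda\|^2$, this becomes
\[
L_\lambda\le D_\lambda^2+2(\Pi_\lambda Y)^TX\beta_0-2(\Pi_\lambda\xi)^TX\beta_0 .
\]
Each of the last two terms is at most $\lambda\|\beta_0\|_1$ in absolute value, and the last one has mean zero. This proves \eqref{eq:slow}.

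For the converse, let $k:=\rank X$. If $a_0\ge\sigma^2k/128$, we are done, because $\ls M=V(\ls)\le\sigma^2k$. Assume the contrary. The choice $\beta_0=0$ shows that $V(\lambda)\le a_0$. Let $u$ be a vector of maximal norm in the intersection of $\cC_\lambda$ with the column space of $X$. This intersection is compact, and $\cC_\lambda$ is its sum with $\cC_0=\ker X^T$. Thus $D_0\le D_\lambda+\|u\|$, and so
\[
\|u\|\ge\sigma\sqrt k-v(\lambda)\ge\sigma\sqrt k/2 .
\]
In particular, $a_0\le\|u\|^2/32$. By maximality, $u^T(w-u)\le0$ for all $w\in\cC_\lambda$, so $\Pi_\lambda(2u)=u$. Let $\beta_0$ be a Lasso solution for the response $2u$. Then $X\beta_0=u$ and $\lambda\|\beta_0\|_1=2\|u\|^2$. Now \eqref{eq:lowE} with $\mu=\lambda$ and $\theta=1$ gives
\[
\|u\|^2/16\le\me L_\lambda\le2a\|u\|^2/\lambda+\|u\|^2/32 .
\]
Hence $a\ge\lambda/64$, and $aM+a_0\ge\{\lambda M+V(\lambda)\}/64\ge\ls M/64$.
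\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: moments.} Let $t:=\lambda/(2\sigma\sqrt n)$. Using only the first column of $X$, and $M\ge\sigma/\sqrt n$, we find
\[
V(\lambda)\ge\sigma^2r(t)\ge\sigma^2(1-2t),\qquad B(\lambda)\ge\sigma^2\min\{1,t^2\},\qquad\lambda M\ge2t\sigma^2 .
\]
The gradient of $D_\lambda^2$ with respect to $\xi$ is $2h_\lambda$. These facts and the Poincar\'e inequality give, for all $\lambda>0$,
\begin{equation}\label{eq:moments}
V(\ls)\ge\frac{\sigma^2}{2},\qquad\max\{V(\lambda),B(\lambda)\}\ge\frac{\sigma^2}{9},\qquad\operatorname{Var}(D_\lambda^2)\le4\sigma^2V(\lambda).
\end{equation}
In particular, $\me U^2\le9$. By \eqref{eq:slow}, Lemma~\ref{lem:up} and Minkowski's inequality, for $\eta\in(0,1]$,
\begin{equation}\label{eq:upE}
v(\lambda)\le\sqrt{R(\lambda)}\le v(\mu)+10\,b(\mu)/\eta\qquad\text{if }(1+\eta)\ls\le\lambda\le\mu .
\end{equation}
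If $\mu\ge(1+\delta)\ls$, then $(1-\delta/4)\mu\ge(1+\delta/2)\ls$. Hence \eqref{eq:upE} with $\eta=\delta/2$ gives
\begin{equation}\label{eq:nu}
v\big((1-\delta/4)\mu\big)\le21\,b(\mu)/\delta\qquad\text{if }\mu\ge(1+\delta)\ls\text{ and }V(\mu)\le B(\mu).
\end{equation}

\emph{Step 2: part (i).} If $\lambda\le\ls$, then $2B(\lambda)\le\lambda M\le V(\lambda)$. So \eqref{eq:slow} gives $V(\lambda)\le R(\lambda)\le2V(\lambda)$, and both bounds follow.

Now let $\lambda\ge(1+\delta)\ls$. The upper bound follows from \eqref{eq:upE} with $\mu=\lambda$ and $\eta=\delta$. The lower bound follows from $R\ge V$ if $V(\lambda)\ge B(\lambda)$. Otherwise, let $\beta_0$ attain $B(\lambda)$ and apply \eqref{eq:lowE} with $\mu=\lambda$ and $\theta=\delta/4$. By \eqref{eq:nu}, we get $\sqrt{R(\lambda)}\ge\delta^2b(\lambda)/92$, which suffices.

\emph{Step 3: part (ii).} Define
\[
\mu:=\min\{\lambda\ge(1+\delta)\ls:\ V(\lambda)\le B(\lambda)\}.
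\]
The minimum exists, because both functions are continuous, $V$ tends to zero, and $B$ is positive and nondecreasing. If $\mu>(1+\delta)\ls$, then $V(\mu)=B(\mu)$, and we put $\mu_0:=\mu$. Otherwise $B(\mu)\le\mu M/2\le V(\ls)$, and we put $\mu_0:=\ls$. In both cases,
\[
V(\mu)\le B(\mu)\le V(\mu_0),\qquad\mu/2\le\mu_0\le\mu,\qquad\Lambda_\delta\subset(0,\mu_0]\cup[\mu,\infty).
\]
For $\lambda\le\mu_0$ we have $V(\lambda)\ge B(\mu)$, and for $\lambda\ge\mu_0$ we have $B(\lambda)\ge B(\mu)/4$. Therefore
\begin{equation}\label{eq:Rstar}
B(\mu)/4\le R_*\le2B(\mu).
\end{equation}
By \eqref{eq:upE}, $R((1+\delta)\ls)\le121\,\delta^{-2}B(\mu)\le484\,\delta^{-2}R_*$.

\emph{Step 4: part (iii).} Let $\beta_0$ attain $B(\mu)$, and put $u:=X\beta_0$ and $\nu:=(1-\delta/4)\mu$. By \eqref{eq:moments}, $V(\mu_0)\ge B(\mu)\ge\sigma^2/9$, and so $\me D_{\mu_0}^4\le37\,V(\mu_0)^2$. The Paley--Zygmund and Markov inequalities show that the event
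\[
\big\{D_{\mu_0}^2\ge V(\mu_0)/2\big\}\cap\big\{D_\nu\le18\,v(\nu)\big\}
\]
has probability at least $1/148-1/324>1/300$. This event is invariant under $\xi\mapsto-\xi$, whereas $h_\nu$ is odd. Its intersection with $\{h_\nu^Tu\le0\}$ thus has probability at least $1/600$.

On this intersection, every $\lambda\le\mu_0$ satisfies $L_\lambda\ge D_\lambda^2\ge D_{\mu_0}^2\ge B(\mu)/2$. By Lemma~\ref{lem:low} and \eqref{eq:nu}, every $\lambda\ge\mu$ satisfies
\[
\|e_\lambda\|\ge\frac{(\delta/4)B(\mu)}{378\,b(\mu)/\delta+2b(\mu)}\ge\frac{\delta^2b(\mu)}{1520}.
\]
These two ranges cover $\Lambda_\delta$, and \eqref{eq:Rstar} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Each $\cC_\lambda$ is convex and contains $0$, so $\dist(\tau\epsilon,\cC_\lambda)\le\dist(\sigma\epsilon,\cC_\lambda)$ for $\tau\le\sigma$. Replacing $\sigma\epsilon$ by $\tau\epsilon$ can thus only decrease the bound in Lemma~\ref{lem:up}. Step 3 above then gives $R_\tau(2\ls)\le484R_*$. Next, $R_\sigma(\lambda)\ge V(\lambda)$. Also $R_0(\lambda)\ge B(\lambda)$, because the fit vanishes when $Y\in\cC_\lambda$. Hence $\sup_{0\le\tau\le\sigma}R_\tau(\lambda)\ge R_*/2$ for every $\lambda>0$.

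For $\lambda\in\Lambda_\delta$, the last claim follows from Theorem~\ref{thm:main}(i). For any other $\lambda$, we have $(1+\delta)\lambda\in\Lambda_\delta$. Multiplying the signal, the noise level and the tuning parameter by $s:=1/(1+\delta)$ multiplies the prediction error by $s^2$, and it keeps the signal in the ball. Therefore $R_{s\sigma}(\lambda)\ge s^2R_\sigma((1+\delta)\lambda)\ge c\,\delta^4R_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
The fits converge as $\lambda\downarrow0$, and $V(0)>0$. Hence $\hat\lambda>0$. By continuity, the inequality in the definition of $\hat\lambda$ holds for $\lambda=\hat\lambda$ and all $\lambda'<\hat\lambda$. Fix $M$ and $\|\beta_0\|_1\le M$, and take $\mu$ from Step 3 above with $\delta=1$.

Suppose first that $\hat\lambda\ge2\ls$, and let $\tilde\lambda:=\min\{\hat\lambda,2\mu\}$. Then $\|e_{\hat\lambda}-e_{\tilde\lambda}\|\le10v(\mu)$, and Lemma~\ref{lem:up} with $\eta=1$ gives
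\[
\|e_{\hat\lambda}\|\le10v(\mu)+D_{2\mu}+b(2\mu)(2U+4).
\]
The root mean square of the right side is at most $31\,b(\mu)\le62\sqrt{R_*}$.

Suppose now that $\hat\lambda<2\ls$, and let $\zeta:=\sup_{\lambda>0}(D_\lambda-2v(\lambda))_+$. For $\lambda\le2\ls$, inequality \eqref{eq:slow} gives
\[
\|e_\lambda\|\le D_\lambda+2v(\ls)\le\zeta+4v(\lambda/2).
\]
For each $\lambda\in(\hat\lambda,2\ls]$, there is a $\lambda'\le\lambda$ with
\[
10v(\lambda'/2)<\|e_\lambda-e_{\lambda'}\|\le2\zeta+8v(\lambda'/2),
\]
and so $v(\lambda/2)\le v(\lambda'/2)<\zeta$. Letting $\lambda\downarrow\hat\lambda$, we get $v(\hat\lambda/2)\le\zeta$ and hence $\|e_{\hat\lambda}\|\le5\zeta$.

It remains to bound $\zeta$. For integers $k\ge1$, let $l_k:=\min\{\lambda\ge0:v(\lambda)\le k\sigma\}$. If $(k-1)\sigma<v(\lambda)\le k\sigma$, then $\lambda\ge l_k$ and
\[
D_\lambda-2v(\lambda)\le D_{l_k}-\me D_{l_k}-(k-2)\sigma .
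\]
Gaussian concentration gives, for $t\ge0$,
\[
\mpr\big(\zeta>(2+t)\sigma\big)\le\sum_{k\ge1}e^{-(k+t)^2/2}\le e^{-t^2/2}.
\]
Thus $\me\zeta^2\le16\sigma^2$, which is at most $144R_*$ by \eqref{eq:moments}.
\end{proof}

For the comparison inequality, we need one algebraic fact. If $G$ is positive definite and $S\subset\{1,\dots,p\}$, let $J_S$ be the $p\times p$ matrix that equals $(G_{SS})^{-1}$ on $S\times S$ and zero elsewhere. It is positive semidefinite, and $J_SGJ_S=J_S$. We write $[A,G]:=AG-GA$.

\begin{lemma}\label{lem:comm}
Let $A$ be diagonal, $J=J_S$, $J'=J_{S'}$ and $P:=(J-J')G(J-J')$. Then $\tr\big([A,[A,G]]\,P\big)\le0$.
\end{lemma}

\begin{proof}
The matrix $E:=[A,G]$ is antisymmetric, and $[A,E]$ is symmetric. The coordinate projection $I_S$ commutes with $A$ and satisfies $JGI_S=I_SGJ=I_S$. Hence $JEJ=JA-AJ$, that is, $[A,J]=-JEJ$. Likewise, $[A,J']=-J'EJ'$.

Put $N:=J+J'-2JGJ'$. Its symmetric part is $P$. By the product rule for commutators,
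\begin{align*}
[A,N]&=-JEJ-J'EJ'+2JEJGJ'-2JEJ'+2JGJ'EJ'\\
&=-JEN-NEJ'.
\end{align*}
Therefore
\begin{align*}
\tr([A,E]P)&=\tr([A,E]N)=-\tr(E[A,N])\\
&=\tr\big(E(J+J')E\,N\big)=-\tr\big(E^T(J+J')E\,P\big).
\end{align*}
Both $E^T(J+J')E$ and $P$ are positive semidefinite, so the last expression is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
By scaling, we may assume that $\sigma=1$. Let $g$ be standard normal in $\mr^p$. By \eqref{eq:dual},
\[
V_G(\lambda)=\me f(G,G^{1/2}g),\qquad f(G,w):=\max_\beta\big\{2w^T\beta-\beta^TG\beta-\lambda\|\beta\|_1\big\}.
\]

\emph{Step 1: a derivative formula.} Let $G$ be positive definite. The maximizer $\beta(w)$ is then unique, odd and Lipschitz in $w$. By Danskin's theorem, $f$ is continuously differentiable, with $\partial_wf=2\beta(w)$ and $\partial_Gf=-\beta(w)\beta(w)^T$. By the optimality conditions, the set of all $w$ for which $\beta(w)$ has a given sign vector $\omega$ is convex. On this set, $\beta(w)=J_S(w-\lambda\omega/2)$, where $S$ is the support of $\omega$. So the Jacobian of $\beta$ is almost everywhere one of the matrices $J_S$.

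Let $G=G_t$ be a continuously differentiable path of positive definite matrices, and let $\Gamma:=G^{1/2}$. Write $\beta$ and $J$ for the maximizer and its Jacobian at $w=\Gamma g$. The $t$-derivative of $f(G,\Gamma g)$ is bounded by a multiple of $\|g\|^2$, locally uniformly in $t$. Differentiating under the expectation and integrating by parts, we obtain
\[
\frac{d}{dt}V_G(\lambda)=\me\big[2\beta^T\dot\Gamma g-\beta^T\dot G\beta\big]
=\me\big[2\tr(\dot\Gamma J\Gamma)-\beta^T\dot G\beta\big]
=\tr\big(\dot G\,\me[J-\beta\beta^T]\big).
\]

Let $g_s:=sg+\sqrt{1-s^2}\,g'$, where $g'$ is an independent copy of $g$. The Gaussian covariance identity \cite{HPS98} states that, for Lipschitz functions $\varphi$ and $\psi$,
\[
\operatorname{Cov}\big(\varphi(g),\psi(g)\big)=\int_0^1\me\big[\nabla\varphi(g)^T\nabla\psi(g_s)\big]\,ds .
\]
Let $J^{(s)}$ be the Jacobian of $\beta$ at $\Gamma g_s$. Since $\me\beta=0$, the identity gives $\me\beta\beta^T=\int_0^1\me[JGJ^{(s)}]\,ds$. The pair $(J,J^{(s)})$ is exchangeable, and $JGJ=J$. Consequently,
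\begin{equation}\label{eq:deriv}
\frac{d}{dt}V_G(\lambda)=\frac12\int_0^1\me\tr\Big(\dot G\,(J-J^{(s)})\,G\,(J-J^{(s)})\Big)\,ds .
\end{equation}

\emph{Step 2: positive definite $G$.} Along the path $G+tH$, the right side of \eqref{eq:deriv} is nonnegative. This proves the first inequality in (ii).

For (i), let $(G_t)_{ij}:=\exp(-t\|a_i-a_j\|^2)\,G_{ij}$ for $0\le t\le1$. The Gaussian kernel matrix is positive semidefinite with unit diagonal, so $G_t$ is positive definite by the Schur product theorem. Let $A_k$ be the diagonal matrix of the $k$th coordinates of $a_1,\dots,a_p$. Then
\[
\dot G_t=-\sum_k[A_k,[A_k,G_t]].
\]
By Lemma~\ref{lem:comm}, the trace in \eqref{eq:deriv} is nonnegative almost surely. Hence $V_{G_0}\le V_{G_1}$. By dominated convergence, $G\mapsto V_G(\lambda)$ is continuous on the positive definite matrices. So (i) extends to limits of such kernel matrices, that is, to all damping matrices.

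\emph{Step 3: general $G$.} Stacking two designs with Gram matrices $G$ and $H$ gives a design with Gram matrix $G+H$. Splitting the maximum in \eqref{eq:dual} accordingly, we get
\[
V_{G+H}(\lambda)\le V_G(\lambda-\tau)+V_H(\tau),\qquad0\le\tau\le\lambda .
\]
The choice $\tau=0$ is the second inequality in (ii).

Now take $H=\eta I$, for which $V_H(\tau)=p\,r(\tau/(2\sqrt\eta))$. Letting first $\eta\downarrow0$ and then $\tau\downarrow0$ gives $\limsup_{\eta\downarrow0}V_{G+\eta I}(\lambda)\le V_G(\lambda)$. For the reverse inequality, evaluate the objective of the stacked design at a maximizer for $\eta=0$. This shows that the lower limit of the nonnegative maximum in \eqref{eq:dual} is at least its value for $\eta=0$, and Fatou's lemma applies. Thus $V_{G+\eta I}(\lambda)\to V_G(\lambda)$ for every positive semidefinite $G$. Since $Q\circ(G+\eta I)=Q\circ G+\eta I$, the inequalities of Step 2 pass to the limit.

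Finally, let $0\le s<t\le1$. The matrix $(1-s)nI+sX^TX$ arises from $(1-t)nI+tX^TX$ by multiplying all off-diagonal entries by $s/t$. By (i), this can only increase $V$, and hence the solution of \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
Projecting the $x_i$ onto $W^\perp$ preserves the assumption and does not increase their norms. So we may assume that $x_i\in W^\perp$. Let $\widetilde\cC:=\{z:2|x_i^Tz|\le\lambda\text{ for all }i\}$. Then $W^\perp\cap\widetilde\cC\subset\cC_\lambda$, and
\[
D_\lambda^2\le\dist^2(\xi,W^\perp\cap\widetilde\cC)=\dist^2(\xi,W^\perp)+\dist^2(\xi,\widetilde\cC).
\]
The first term has mean $\sigma^2\dim W$. By Theorem~\ref{thm:mono}(i) with $Q=I$, the mean of the second term is at most its value for orthogonal vectors of the same lengths. That value is the sum in \eqref{eq:hull}.

Next, fix $x\ge0$, and put $q:=\sigma K(x)/(M\sqrt n)$, $t:=\sqrt{2\log(1+q)}$ and $\lambda:=2\sigma(1+x)\sqrt n\,t$. Since $t\ge q/(1+q)$, inequality \eqref{eq:hull} with $W=\{0\}$ gives
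\[
V(\lambda)\le\frac{\sigma^2K(x)}{1+q}=\sigma M\sqrt n\,\frac{q}{1+q}\le\lambda M .
\]
Hence $\ls\le\lambda$. The comparison with $\lambda_\kappa$ follows from $1+q\le1+K(x)\le2K(x)/\kappa$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:cyl}]
We rescale so that $\sigma=1$, the columns have norm one, and $M=1/a$. We work in the span of $f_0,\dots,f_m$ and write its elements as $z=(z_0,z')$. Put $\alpha:=\sqrt{1-a^2}$; for large $m$, we have $a^2\le1/2\le\alpha^2$. Then
\begin{gather*}
\cC_\lambda=\{z:\ \alpha|z_0|+a\|z'\|_\infty\le\lambda/2\},\\
\{X\beta:\|\beta\|_1\le M\}=\{u:\ |u_0|\le\alpha/a,\ \|u'\|_1\le1\}.
\end{gather*}
Let $\lambda_0:=2a\ell$. We have $V(\lambda_0)\le1+m\,r(\ell)\le2$. For large $m$, we also have
\[
V(\lambda_0/2)\ge m\,r(\ell/2)=m^{3/4-o(1)}\ge\ell=\lambda_0M/2 ,
\]
and so $\ls M\ge\ell$.

If $a=1/\ell$, then $B(\lambda_0)\le(a\ell/\alpha)^2+1\le3$, which proves (a). If $a=1/\sqrt\ell$, then $B(\lambda_0/2)\ge\min\{\alpha/a,\ a\ell/(2\alpha)\}^2\ge\ell/4$. Hence $R_*\ge\min\{V(\lambda_0/2),B(\lambda_0/2)\}\ge\ell/4$.

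It remains to show that $R(\lambda_0)\le C$. Let $u=X\beta_0$ with $\|\beta_0\|_1\le M$. The auxiliary response $y:=(u_0,\xi')$ satisfies $\|Y-y\|\le|\xi_0|+1$. Let $z:=\Pi_{\lambda_0}y$, and let $\phi:=y-z$ be the corresponding fit. Since the fit is $1$-Lipschitz in the response,
\[
\|e_{\lambda_0}\|\le|\xi_0|+1+\|\phi-u\|\le|\xi_0|+2+|z_0|+\|\phi'\| .
\]

If $z_0=0$, then $z'$ is the projection of $\xi'$ onto $[-\ell,\ell]^m$. So $\|\phi'\|^2=\sum_{j\ge1}(|\xi_j|-\ell)_+^2$, and this sum has mean at most one.

If $z_0\ne0$, let $s$ be its sign. Every constraint of $\cC_{\lambda_0}$ that is active at $z$ has an outer normal $s\alpha f_0\pm af_j$. The vector $\phi$ is a nonnegative combination of these normals, say with total weight $w$. Then $|z_0|+\alpha w=|u_0|\le\alpha/a$, and so $\|\phi'\|\le\|\phi'\|_1\le aw\le1$. It follows that $\|z'\|_\infty\ge\|\xi'\|_\infty-1$. As $z\in\cC_{\lambda_0}$ and $a\le\alpha$, we obtain
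\[
|z_0|\le1+\big|\ell-\|\xi'\|_\infty\big| .
\]
The right side has a bounded second moment, because $\me\|\xi'\|_\infty=\ell+o(1)$ and $\operatorname{Var}\|\xi'\|_\infty\le1$. Combining the two cases gives $\me L_{\lambda_0}\le C$, uniformly in $\beta_0$.
\end{proof}

\end{document}
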